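# Tracking Demand Drift Without Posting Bad Prices: The Regret Cost of a Per-Period Loss Cap

Claude

*Autonomous unpublished manuscript*

## Abstract

A pricing rule that forgets old data ends up re-testing prices it once rejected, and dynamic regret says little about how bad those tests are. We work in the model of the source paper [1], with revenue curves in a squared-exponential RKHS and a variation budget $\bar V$ over $T$ periods. We ask how tightly a seller who must track drift can cap the loss of *every* price posted in a calm market. Write $H=T/\bar V$, and write the cap as $\epsilon=\exp(-\theta\sqrt{\log H\log\log H})$. There are three regimes. If $\theta^2<1/24$, the optimal dynamic regret $\tilde O(T^{2/3}\bar V^{1/3})$ remains attainable. If $1/24<\theta^2<1/8$, the minimax regret is $T\,H^{4\theta^2-1/2+o(1)}$. If $\theta^2>1/8$, no policy can respect the cap. Both thresholds double when the price bounds do not bind. The upper bounds come from a deterministic policy that monitors the whole revenue curve from a narrow band around its current price. Sliding-window GP-UCB violates all of these caps.

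## Table of Contents

1. Introduction
2. Related work
3. Model
4. Algorithm: local surveys followed by elimination
5. Theory I: period-by-period guarantees under drift
6. Theory II: the regret cost of a cap
7. Extensions: gradual drift, optimism, and rougher kernels
8. Discussion and limitations

## 1 Introduction

A seller who has found a good price cannot simply keep it, because a distant price may have become better. Tracking algorithms deal with this by forgetting. As evidence against a price expires, the price is tried again. The cumulative cost of such trials is well understood. Their severity matters too, and the source paper [1] raises customer trust and caps on price excursions as deployment concerns without analyzing them.

This suggests a basic question. *Suppose the market has been still for a long time. How bad must the worst posted price be, if the seller is to notice when it moves?*

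With finitely many unrelated prices the answer is discouraging. A change at a bad price can be seen only by posting it, so losses of constant size recur forever. The model of [1] is different, because its revenue curves are analytic. A change anywhere leaves a faint trace near the current price, and a patient seller can read that trace without leaving the neighborhood. A tighter cap narrows the neighborhood and weakens the trace.

Our main contribution is to resolve this tradeoff, including the leading constant in the exponent. Up to logarithmic factors, the minimax dynamic regret under a feasible cap $\epsilon$ is
$$T^{2/3}\bar V^{1/3}+\Psi(\epsilon)\sqrt{T\bar V},\qquad \Psi(\epsilon)=\exp\left((2+o(1))\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\right).$$
The cap becomes infeasible when the second term reaches $T$. Optimal regret is therefore compatible with a worst-period loss below every power of $1/\log H$, but no policy can guarantee a loss that is polynomially small in $H$.

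The results are asymptotic, and they use the kernel assumption in an essential way. With a Matérn kernel the discouraging answer returns.

## 2 Related work

Variation budgets for bandits go back to Besbes, Gur and Zeevi [2]. For the squared-exponential kernel, Zhou and Shroff [3] proved a $T^{3/4}$ bound for sliding-window GP-UCB. The source paper states a $T^{2/3}$ bound with a proof sketch, and we do not use it. Hong, Li and Tewari [4] and Iwazaki and Takeno [5] attain $\tilde O(T^{2/3}\bar V^{1/3})$, and kernelized lower bounds appear in [5, 6]. These optimal algorithms explore the whole action set after each restart and carry no per-period guarantee. We keep their rate up to logarithmic factors, add such a guarantee, and show that it is essentially the best possible.

The closest criterion is the uniform last-iterate guarantee of Liu, Li, Wang and Yang [7]. In stationary bandits they obtain loss $\tilde O(t^{-1/2})$ in every period by elimination, and they show that optimistic rules fall short. Our elimination phases follow their use of barycentric spanners [8]. Under drift, elimination can never be permanent, and the attainable loss changes from polynomial to subpolynomial. Safe Bayesian optimization [9] also constrains every action, but against a given threshold rather than an unknown moving optimum. Sahu and Wells [10] study another frontier under drift, between regret and inferential precision.

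In parametric pricing, experiments at a few prices identify the entire demand curve [11, 12]. Our surveys are a nonparametric counterpart in which the number of test prices grows as the cap shrinks. Polynomial extrapolation of noisy analytic data, and its ill-conditioning, are studied by Demanet and Townsend [13]. Our lower bound borrows two devices. It bounds information by regret near an uninformative price [14], and it hides a change in a lightly explored stretch of time [15]. To our knowledge, the frontier between dynamic regret and worst-period loss has not been studied.

## 3 Model

Rescale the price interval to $[0,1]$ and let $k(p,q)=\exp(-(p-q)^2/2\ell^2)$. In period $t$ the seller posts $p_t$ and observes $y_t=f_t(p_t)+\xi_t$. Write
$$V[s,t]=\sum_{u=s+1}^{t}\ \sup_{p\in[0,1]}|f_u(p)-f_{u-1}(p)|,$$
where the sequence is extended as a constant before period $1$ and after period $T$. The assumptions are those of [1].

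- **(H1)** $\|f_t\|_{\mathcal H_k}\le B$ for all $t$.
- **(H2)** $\xi_t$ is $\sigma$-sub-Gaussian given the past, $p_t$ and $f_t$, where $\sigma>0$.
- **(H3)** $V_T=V[1,T]\le\bar V$.

We take $1\le\bar V\le T/3$ and put $H=T/\bar V$.

Each $f\in\mathcal H_k$ has a unique analytic extension to $\mathbb R$. For every center $z$, the functions
$$e_{n,z}(p)=\frac{(p-z)^n}{\ell^n\sqrt{n!}}\,e^{-(p-z)^2/2\ell^2},\qquad n\ge0,$$
form an orthonormal basis of $\mathcal H_k$ [16]. The reproducing property gives, on all of $\mathbb R$,
$$|f^{(n)}|\le\|f\|_{\mathcal H_k}\,\ell^{-n}\sqrt{(2n-1)!!}\le\|f\|_{\mathcal H_k}(\sqrt2/\ell)^n\sqrt{n!}.\tag{1}$$

We also treat markets in which the price bounds do not bind. For a fixed margin $r\in(0,1]$, this means:

- **(H4)** $f_t(p)\le\max_{[0,1]}f_t$ for all $t$ and all $p\in[-r,1+r]$.

Set $\alpha=1$ for the class (H1)–(H3), and $\alpha=2$ for the class (H1)–(H4). Constants $c,C$ may change from line to line and depend only on $B,\ell,\sigma,r$.

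The loss of a price is $\Delta_t(p)=\max_{[0,1]}f_t-f_t(p)$, and dynamic regret is $\mathrm{Reg}^{\rm dyn}_T=\sum_t\Delta_t(p_t)$. With $K=\max\{1,B/(r\ell),\sqrt3B/\ell^2\}$,
$$\Delta_t(p)\le2\Delta_t(z)+K|p-z|^\alpha\qquad(p,z\in[0,1]).\tag{2}$$
For $\alpha=1$ this follows from $|f_t'|\le K$. For $\alpha=2$, use $|f_t''|\le K$ and apply (H4) at $z+f_t'(z)/K$ to get $f_t'(z)^2\le2K\Delta_t(z)$. Taylor's formula and the AM–GM inequality then give (2).

**Loss caps.** Let $\tau=\lfloor H/3\rfloor$. Period $t$ is *calm* if $t>\tau$ and $V[t-\tau,t]=0$. A policy, possibly randomized, is *$\epsilon$-capped* if on every fixed admissible sequence,
$$\Pr\big(\Delta_t(p_t)\le\epsilon\text{ in all calm periods}\big)\ge9/10.$$
Let $R^*_\alpha(\epsilon)$ be the minimax expected dynamic regret of $\epsilon$-capped policies under independent $N(0,\sigma^2)$ noise. It is $\infty$ if there is no such policy.

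This definition asks little of the seller, which strengthens the lower bounds. Our algorithm also has a guarantee in periods that are not calm.

## 4 Algorithm: local surveys followed by elimination

A restarted elimination rule posts its bad prices at the start of each epoch, while it rediscovers the rough shape of the curve. We replace that stage with a *survey* conducted entirely near the last posted price.

**Sweeps.** Given distinct nodes $x_1,\dots,x_n$, let $w_j(p)=\prod_{j'\ne j}(p-x_{j'})/(x_j-x_{j'})$. A *sweep* posts each node once, in order. After $m$ consecutive sweeps we estimate the curve by $\hat f=\sum_j\bar y_jw_j$, where $\bar y_j$ is the mean feedback at $x_j$.

**Parameters.** The inputs are a cap $\epsilon\in(0,1]$, a failure probability $\delta$, and an epoch length $M$. Put
$$\Lambda=\log\frac{2T}\delta,\qquad h=\Big(\frac{\epsilon}{2K}\Big)^{1/\alpha},\qquad\eta_i=\frac{2^{-i}\epsilon}{24},\qquad E_n=\frac{B(\sqrt2/\ell)^n}{\sqrt{n!}}.$$
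Let $n_i$ be the least $n\ge2$ with $E_n\le\eta_i/2$.

**The policy.** Each epoch starts with $S_0=[0,1]$ and runs phases $i=0,1,\dots$ until its $M$ periods are used up.

1. Choose $n_i$ nodes.
   - In phase $0$, the survey, take an interval of length $h$ in $[0,1]$ containing the last posted price. Space the nodes equally over it, endpoints included, and set $A_0=(2e/h)^{n_0-1}$. In the first epoch, replace $h$ by $1$.
   - In phase $i\ge1$, take nodes in $S_i$ maximizing $\prod_{j<j'}|x_j-x_{j'}|$, and set $A_i=n_i$.
2. Run $m_i=\lceil A_i+8\sigma^2A_i^2\Lambda/\eta_i^2\rceil$ sweeps and form $\hat f_i$.
3. Let $S_{i+1}$ be the closure of $\{p\in S_i:\hat f_i(p)>\max_{S_i}\hat f_i-4\eta_i\}$.

By induction each $S_i$ is compact, nonempty and without isolated points, so distinct nodes exist. The phase lengths are deterministic.

Let $N_0=n_0m_0$ be the survey length from the second epoch on. We require $M>N_0$. The first survey has length $t_0\le N_0$. Since $n_0=o(\log(1/\epsilon))$, we have $t_0=\Lambda\epsilon^{-2-o(1)}$.

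## 5 Theory I: period-by-period guarantees under drift

**Intuition: extrapolation need not amplify drift.** A survey multiplies errors at the nodes by as much as $A_0$, which will be polynomially large in $H$. Drift amplified by that factor would be ruinous. However, a sweep taken while the curve is fixed reconstructs that curve without such bias, and each change disturbs at most one sweep. Averaging at least $A_0$ sweeps cancels the amplification.

Within an epoch, let $s_i$ be the first period of phase $i$, and let $U_i=V[s_i,s_{i+1}]$.

**Lemma 5.1 (Confidence under drift).** *With probability at least $1-\delta$, every completed phase satisfies $|\hat f_i-f_{s_i}|\le\eta_i+2U_i$ on $S_i$.*

*Proof.* We first check that $\sum_j|w_j|\le A_i$ on $S_i$. For $n$ equally spaced nodes and $p\in[0,1]$,
$$\sum_j|w_j(p)|\le\Big(\frac{n-1}h\Big)^{n-1}\sum_{j=1}^n\frac1{(j-1)!\,(n-j)!}=\Big(\frac2h\Big)^{n-1}\frac{(n-1)^{n-1}}{(n-1)!}\le\Big(\frac{2e}h\Big)^{n-1}.$$
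For $i\ge1$, replacing $x_j$ by $p\in S_i$ multiplies the maximized product by $|w_j(p)|$. Hence $|w_j(p)|\le1$.

There are at most $T$ pairs of a completed phase and a node. By the sub-Gaussian martingale inequality and a union bound, with probability at least $1-\delta$ each of their noise averages is at most $\sigma\sqrt{2\Lambda/m_i}$ in absolute value. Noise then contributes at most $\eta_i/2$ to $\hat f_i$ on $S_i$.

Consider the noiseless part of the sweep that starts in period $u$. On $S_i$ it differs from the interpolant of $f_u$ by at most $A_iV[u,u+n_i-1]$. That interpolant differs from $f_u$ by at most $\sup|f_u^{(n_i)}|/n_i!\le E_{n_i}$, by the Lagrange remainder formula and (1). Also $|f_u-f_{s_i}|\le U_i$. The sweeps occupy disjoint time intervals, so their average has error at most
$$(A_i/m_i)U_i+E_{n_i}+U_i\le\eta_i/2+2U_i.\qquad\blacksquare$$

**Proposition 5.2 (Every price is nearly optimal).** *With probability at least $1-\delta$,*
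$$\Delta_t(p_t)\le\epsilon+20\,V[t-2M,t]\qquad\text{for all }t>t_0,\tag{3}$$
*and*
$$\mathrm{Reg}_T^{\rm dyn}\le C\lceil T/M\rceil\big(N_0+\Lambda^{5/2}\sqrt M\big)+10MV_T.\tag{4}$$

*Proof.* Work on the event of Lemma 5.1, and note that $|\Delta_t(p)-\Delta_s(p)|\le2V[s,t]$. Fix an epoch and let $D_i=\min_{S_i}\Delta_{s_i}$, so that $D_0=0$.

If $2U_i<\eta_i$, the estimation error is below $2\eta_i$, and the maximizer of $f_{s_i}$ on $S_i$ survives into $S_{i+1}$. Otherwise, the maximizer of $\hat f_i$ on $S_i$, which always survives, has loss at most $D_i+2(\eta_i+2U_i)\le D_i+8U_i$ at time $s_i$. In both cases $D_{i+1}\le D_i+10U_i$. Therefore $D_i\le10V[s_0,s_i]$.

Every $p\in S_{i+1}$ satisfies $\Delta_{s_i}(p)\le D_i+4\eta_i+2(\eta_i+2U_i)$. It follows that
$$\Delta_t(p)\le6\eta_i+10V[s_0,t]\qquad(p\in S_{i+1},\ t\ge s_{i+1}),\tag{5}$$
including for $t$ in later epochs. This proves (3) outside surveys.

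A survey price after the first epoch lies within $h$ of the last price of the preceding epoch. That price belongs to the preceding epoch's $S_1$, because $M>N_0$. By (2) and (5), the survey price loses at most $12\eta_0+Kh^\alpha+20V[t-2M,t]$, which is (3).

For (4), each survey costs at most $2BN_0$, and the drift terms in (5) sum to at most $10MV_T$. Phase $i\ge1$ starts only if $8\sigma^2/\eta_{i-1}^2\le T$, so $i$ and $n_i$ are at most $C\Lambda$. The time $N_i'$ spent in that phase is therefore at most $C\Lambda^4/\eta_i^2$. Apart from drift, the phase costs at most $12\eta_iN_i'\le C\Lambda^2\sqrt{N_i'}$. By Cauchy–Schwarz these costs sum to at most $C\Lambda^{5/2}\sqrt M$ per epoch. $\blacksquare$

**Reactive drift.** Randomness enters only through the noise averages. Both bounds therefore hold for the realized curves even if a repricing bot chooses $f_t$ after seeing $p_t$.

## 6 Theory II: the regret cost of a cap

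**Intuition: the faintest change that matters.** Let $L=\log(1/\epsilon)$. Far from $z$, the function $e_{n,z}$ has size about $n^{-n/2}$. It can therefore move the optimum by a relevant amount for $n$ up to about $2L/\log L$. The cap confines the seller to a band of width $\epsilon^{1/\alpha}$ around $z$, where the same function is smaller by a factor of about $\epsilon^{n/\alpha}$. The reciprocal of this factor is the cost of the cap. Accordingly, define
$$\Psi_\pm(\epsilon)=\exp\left(\frac{2L^2}{\alpha\,[\log(L/\log L)\mp C_0]}\right).$$

**Theorem 6.1 (Minimax regret under a loss cap).** *There are positive constants $\epsilon_0,C_0,c,C$ such that the following hold for $\alpha\in\{1,2\}$, $\epsilon\le\epsilon_0$ and $1\le\bar V\le T/3$.*

*(a) If $\Psi_+(\epsilon)^2\log T\le H$, then*
$$R_\alpha^*(\epsilon)\le C\Big(T^{2/3}\bar V^{1/3}\log^{5/2}T+\Psi_+(\epsilon)\sqrt{T\bar V\log T}\Big).$$

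*(b) In all cases,*
$$R_\alpha^*(\epsilon)\ge c\Big(T^{2/3}\bar V^{1/3}+\Psi_-(\epsilon)\sqrt{T\bar V}\Big).$$
*If $\Psi_-(\epsilon)^2>H$, no $\epsilon$-capped policy exists.*

Both parts use one calculation. Suppose $\frac12n\log n=L+O(n)$ as $L\to\infty$. Then $n\asymp L/\log L$, so $n=2L/(\log(L/\log L)+O(1))$ and
$$\frac{nL}\alpha+O(L)=\frac{2L^2}{\alpha\,[\log(L/\log L)+O(1)]}.\tag{6}$$

**Proof of (a).** Take $\delta=1/T$. For small $\epsilon$ we have $E_{n_0}\le\epsilon/48<E_{n_0-1}$, so Stirling's formula gives $\frac12n_0\log n_0=L+O(n_0)$. Also
$$N_0\le C\Lambda n_0\epsilon^{-2}(2e/h)^{2n_0}=\Lambda\exp\big(2n_0L/\alpha+O(L)\big).$$
By (6), a large enough $C_0$ ensures $100N_0\le\Psi_+^2\log T\le H$.

Choose $M=\lceil\max\{\sqrt{N_0H},H^{2/3}\}\rceil$. If $\epsilon_0$ is small then $H$ is large, so $N_0<M\le\tau/2$ and $\delta\le1/10$. The policy is $\epsilon$-capped by (3). Substituting $M$ into (4) gives the stated bound. The failure event adds at most $2B$ to the expectation. $\blacksquare$

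**Proof of (b).**

*Step 1: a curve with two equal peaks.* Put $u=p-\frac12$. Let $\phi(u)=u^2$ if $\alpha=1$, and $\phi(u)=-(u^2-\frac1{16})^2$ if $\alpha=2$. Even polynomials in $u$ multiplied by $e^{-u^2/2\ell^2}$ lie in $\mathcal H_k$. By Weierstrass's theorem they are $C^2$-dense among smooth even functions on $|u|\le3/2$.

Fix a small $\zeta>0$, choose such a function close to $1+\zeta\phi$, and scale it down. This gives a curve $\psi$, symmetric about $\frac12$, with $\|\psi\|_{\mathcal H_k}\le B/4$. Its maximum $\psi^*$ on $[0,1]$ is attained at some $z\le\frac13$ and at $1-z$. For some $c_0>0$,
$$\psi^*-\psi(p)\ge c_0|p-z|^\alpha\qquad(0\le p\le\tfrac12).\tag{7}$$
For $\alpha=1$ this follows from strict convexity, with $z=0$. For $\alpha=2$ it holds because a nondegenerate maximum persists under small $C^2$ perturbations. In that case we may also assume $\psi\le\psi^*-c_0$ on $[-1,2]\setminus[0,1]$.

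Let $b=\min\{B/8,1/4,c_0/2\}$. Basis functions are bounded by $1$. Adding one to $\psi$ with a coefficient in $[-b,b]$ therefore preserves (H1), and preserves (H4) when $\alpha=2$.

*Step 2: a well-hidden change.* For even $n\ge2$, let $g=b\,e_{n,z}\ge0$ and $f^\pm=\psi\pm g$, with loss functions $\Delta^\pm$. Set
$$\gamma_n=b\,e^{-1/2\ell^2}(6\ell)^{-n}/\sqrt{n!}.$$
Then $\gamma_n\le g\le\frac14$ on $[\frac12,1]$, and $g(p)\le e^{1/2\ell^2}\gamma_n(6|p-z|)^n$ everywhere. Since $g(z)=0$, we have $\Delta^-=\psi^*-\psi+g$.

Take the largest even $n$ with $\gamma_n\ge3\epsilon$. The set $I=\{p\in[0,1]:\Delta^-(p)\le\epsilon\}$ then lies in $[0,\frac12)$. On $I$ we have $f^+\le\psi^*+\epsilon$, while $f^+(1-z)\ge\psi^*+3\epsilon$. Together with (7), this gives
$$\Delta^+\ge2\epsilon\quad\text{and}\quad(f^+-f^-)^2\le\sigma^2\chi\,\Delta^-\qquad\text{on }I,\tag{8}$$
where
$$\chi=e^{1/\ell^2}\sigma^{-2}\epsilon^{-1}(6^\alpha\epsilon/c_0)^{2n/\alpha}.$$
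Stirling's formula gives $\frac12n\log n=L+O(n)$, and $\frac12\log(\epsilon/\chi)=nL/\alpha+O(L)$. By (6), for large enough $C_0$,
$$\Psi_-^2\le\epsilon/\chi\le1/(\epsilon\chi).\tag{9}$$

*Step 3: change of measure.* Let $P$ and $Q$ be the laws of the history up to a fixed date under two fixed sequences of curves. Let $d_t$ be the second sequence's mean at $p_t$ minus the first's. If $\sum_td_t^2\le\sigma^2$ on an event $\mathcal A$, then
$$Q(\mathcal A)\ge P(\mathcal A)^2/e.\tag{10}$$
Indeed, $Z=dQ/dP=e^{X-Y/2}$, where $X=\sum d_t\xi_t/\sigma^2$ and $Y=\sum d_t^2/\sigma^2$. We have $\mathbb E_Pe^{-X-Y/2}=1$ and $Y\le1$ on $\mathcal A$, so $\mathbb E_P[Z^{-1}\mathbf 1_{\mathcal A}]\le e$. Cauchy–Schwarz gives (10).

*Step 4: infeasibility.* Suppose a policy is $\epsilon$-capped and $(\tau+1)\epsilon\chi\le1$. Under $P$, use $f^-$ throughout. Under $Q$, switch permanently to $f^+$ in period $\tau+1$. Let $\mathcal A$ be the event that $p_t\in I$ for all $\tau<t\le2\tau+1$.

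The cap gives $P(\mathcal A)\ge0.9$, so (8) and (10) give $Q(\mathcal A)>0.29$. But period $2\tau+1$ is calm under $Q$, and on $\mathcal A$ its loss is at least $2\epsilon$. This contradicts the cap. A capped policy therefore requires
$$1/(\epsilon\chi)<\tau+1\le H.\tag{11}$$
By (9), none exists when $\Psi_-^2>H$.

*Step 5: the cost of vigilance.* Fix a capped policy and let $D=\lceil\sqrt{\tau/(2\epsilon\chi)}\,\rceil$. By (11), $D\le\tau$. By (9), the quantity under the root is at least $1$ for small $\epsilon$.

We construct a fixed sequence on $\lfloor\bar V\rfloor$ consecutive blocks of length $2\tau$, one block at a time. The curve is $f^-$ except for at most one excursion to $f^+$ per block. Each excursion uses variation at most $4b\le1$, so all sequences considered are admissible.

Given the earlier blocks, let $P$ be the law when $f^-$ is used from the current block onward. Under $P$ the second half of this block is calm. It contains at least $\tau/(2D)$ disjoint stretches of length $D$. There are two cases.

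- If every stretch has expected regret at least $1/(4\chi)$ under $P$, make no excursion. The block then costs at least $\tau/(8D\chi)$ in expectation.
- Otherwise, pick a stretch with smaller expected regret. Let $\mathcal A$ be the event that, on this stretch, all prices lie in $I$ and $\sum\Delta^-(p_t)\le1/\chi$. The cap and Markov's inequality give $P(\mathcal A)\ge0.65$. Place the excursion on this stretch. By (8) and (10), $\mathcal A$ still has probability at least $0.15$. The block then costs at least $0.3\,\epsilon D$ in expectation.

Both amounts are at least $c\sqrt{\tau\epsilon/\chi}$, and later choices do not affect them. Summing over blocks and using $\tau\ge H/6$ and (9) gives expected regret at least $c\,\Psi_-\sqrt{T\bar V}$.

*Step 6: the usual tracking term.* We repeat the argument of [2] within our class. Let $W=\lceil H^{2/3}\rceil$ and $a=\min\{b,\sigma/2\}/\sqrt W$. On each block of length $W$, use one of the curves $\psi\pm a\,e_{1,1/2}$. The total variation is at most $2aT/W\le\bar V$.

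Because $e_{1,1/2}$ is odd about $\frac12$, the two losses at any price sum to at least $2a|e_{1,1/2}(z)|$. Given the earlier blocks, the two choices produce laws with Kullback–Leibler divergence at most $\frac12$, and hence total variation distance at most $\frac12$. One choice therefore costs at least $caW$ in expectation. Summing over blocks gives $cT^{2/3}\bar V^{1/3}$. The larger of the bounds from Steps 5 and 6 is at least half their sum. $\blacksquare$

**Corollary 6.2 (Three regimes).** *Fix $\theta>0$, let $H\to\infty$ with $\log T=H^{o(1)}$, and set $\epsilon=\exp(-\theta\sqrt{\log H\log\log H})$. Then*
$$R^*_\alpha(\epsilon)=\begin{cases}\tilde\Theta(T^{2/3}\bar V^{1/3}),&\theta^2<\alpha/24,\\[2pt] T\,H^{4\theta^2/\alpha-1/2+o(1)},&\alpha/24\le\theta^2<\alpha/8,\\[2pt] \infty\ \text{ for all large }H,&\theta^2>\alpha/8.\end{cases}$$

*Proof.* Here $\log(L/\log L)=(\frac12+o(1))\log\log H$, so $\Psi_\pm=H^{4\theta^2/\alpha+o(1)}$. Apply Theorem 6.1, using $\sqrt{T\bar V}=TH^{-1/2}$ and $T^{2/3}\bar V^{1/3}=TH^{-1/3}$. $\blacksquare$

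**Tighter caps call for longer memory.** In the first regime the epoch length is the familiar $H^{2/3}$. In the second it grows to $H^{1/2+4\theta^2/\alpha+o(1)}$, because each survey takes longer and must be amortized over more periods. This agrees with the empirical remark in [1] that restrictions on price movement favor longer windows. In both regimes, the initial unrestricted survey lasts only $H^{o(1)}$ periods.

## 7 Extensions: gradual drift, optimism, and rougher kernels

**(i) A market that never stops moving.** Replace (H3) by the speed limit $V[t-1,t]\le v$, and let $2/v\le T\le v^{-O(1)}$. Let $\epsilon^*(v)$ be the infimum of those $\epsilon$ for which some policy, on every such sequence and with probability at least $9/10$, keeps $\Delta_t(p_t)\le\epsilon$ for all $t>1/v$. The noise is again Gaussian.

**Corollary 7.1 (Uniform tracking error).** *As $v\to0$,*
$$\epsilon^*(v)=\exp\Big(-\big(\sqrt{\alpha/8}+o(1)\big)\sqrt{\log(1/v)\log\log(1/v)}\Big).$$

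*Proof.* Define $\epsilon$ as in Corollary 6.2 with $H=1/v$. If $\theta^2<\alpha/8$, take $\delta=1/10$ and $M=N_0+1\le v^{-8\theta^2/\alpha-o(1)}$. For small $v$, (3) bounds every loss after period $1/v$ by $\epsilon+40Mv\le2\epsilon$.

If $\theta^2>\alpha/8$, let $s=\lfloor1/v\rfloor$. By (9), $s\epsilon\chi\le1$ for small $v$. Repeat Step 4 on periods $s+1,\dots,2s$, with $Q$ moving linearly from $f^-$ at time $s$ to $f^+$ at time $2s$. Each move has size at most $2b/s\le v$, and the same contradiction arises in period $2s$. $\blacksquare$

By contrast, (4) permits an average loss of $\tilde O(v^{1/3})$ in the same market.

**(ii) Sliding-window GP-UCB keeps posting poor prices.** The rule of [1] maximizes $\mathrm{UCB}_t=\mu_t+\kappa\sigma_t$. Here $\mu_t$ and $\sigma_t$ are the posterior mean and standard deviation from the $W$ periods before $t$, with ridge parameter $\lambda$. Fix $\lambda$ and $\delta$, and use the standard multiplier
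$$\kappa=B+\sigma\sqrt{2(\Gamma_W+\log(T/\delta))/\lambda},$$
where $\Gamma_W=O(\log^2W)$ is the maximum information gain [17].

**Proposition 7.2.** *For every $a>0$ there is a fixed curve $f$, satisfying (H1) and (H4), with the following property. Suppose $f_t\equiv f$, $T$ is large, and $\log^5T\le W\le T/2$. Then, with probability at least $1-\delta$, every stretch of $2W$ periods contains a loss of at least $(\log T)^{-a}$.*

*Proof.* Constants may now also depend on $a,\lambda,\delta$. We use two standard facts.

- With probability at least $1-\delta$, $|f-\mu_t|\le(\kappa-B+\|f\|_{\mathcal H_k})\sigma_t$ at all dates and prices. This is the self-normalized bound of [18], applied to each window.
- Over any $W$ consecutive periods, $\sum\sigma_t(p_t)^2\le C\Gamma_W$ [17]. This applies because each window contains all earlier periods of the stretch.

Take $\psi$ from Step 1 with $\alpha=2$, and fix an even $n>2+4/a$. Put $\omega=e_{n,z}$, $f=\psi-b\omega$ and $q=1-z$. Since $\|f\|_{\mathcal H_k}\le B/2$,
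$$f+\tfrac B2\sigma_t\le\mathrm{UCB}_t\le f+2\kappa\sigma_t.$$
Hence $\Delta(p_t)\le2\kappa\sigma_t(p_t)$. Over any $W$ consecutive periods,
$$\textstyle\sum(2\kappa\sigma_t(p_t))^2\le C\log^4T.\tag{12}$$
We also have $\omega^2\le C\Delta^n$ on $[0,1]$, by (7) and because $\Delta\ge\gamma_n$ on $[\frac12,1]$.

Suppose $2W$ consecutive losses are all below $(\log T)^{-a}$. For each $t$ in the second half, the window satisfies $\sum_s\omega(p_s)^2\le C(\log T)^{4-a(n-2)}\le3\lambda$. Write $k_p=k(p,\cdot)$. Applying Cauchy–Schwarz to
$$\sigma_t(q)^2=\Big\langle k_q,\big(\mathrm{Id}+\lambda^{-1}\textstyle\sum_sk_{p_s}\otimes k_{p_s}\big)^{-1}k_q\Big\rangle$$
gives $\sigma_t(q)^2\ge\omega(q)^2/(1+\lambda^{-1}\sum_s\omega(p_s)^2)\ge\omega(q)^2/4$.

Thus $\mathrm{UCB}_t(q)\ge\psi^*+B\omega(q)/8$. This forces $2\kappa\sigma_t(p_t)\ge B\omega(q)/8$ for $W$ consecutive periods, which contradicts (12). $\blacksquare$

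When $H$ is polynomial in $T$, these losses exceed every cap in Corollary 6.2.

**(iii) Rougher kernels.** A Matérn RKHS on $[0,1]$ contains all smooth functions. In Step 2, with $\alpha=1$, we may then take a small smooth $g\ge0$ that vanishes on $[0,\frac25]$ and is positive on $[\frac12,1]$. For a small enough constant $\epsilon$ we have $I\subset[0,\frac25]$, so (8) holds with $\chi=0$. Step 4 shows that no $\epsilon$-capped policy exists, however large $H$ is.

## 8 Discussion and limitations

**Reliance on smoothness.** A survey infers distant revenue from very small differences between nearby prices. Even slight kernel misspecification can invalidate that inference. The hidden constants are also large. We report no experiments and do not study the cost of computing the nodes.

**What the lower bound uses.** The hard markets have two nearly tied revenue peaks. By shrinking $\zeta$ and $b$, one can make them positive with $|f'|/f$ as small as desired, so they correspond to downward-sloping demand. They say nothing about a seller who knows that revenue is single-peaked.

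**What remains unresolved.** The tuning in Theorem 6.1 requires $\bar V$. The upper and lower bounds differ by logarithmic factors and by the constant $C_0$ inside $\Psi_\pm$. In particular, we do not settle feasibility at exactly $\theta^2=\alpha/8$.

**Conclusion: practical takeaways and open problems.** With analytic revenue curves, a seller can track at the optimal rate and, after a short initial survey, never post a clearly bad price in a calm market. The room for tightening this guarantee is small. If $\epsilon$ is the tightest cap compatible with optimal regret, feasibility ends at $\epsilon^{\sqrt3+o(1)}$. Natural next questions are the corresponding frontiers for single-peaked revenue, for several products, and for an unknown variation budget.
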